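# HIDDEN CURVATURE OF BILATERAL GRADIENT CONSTRAINTS AND THE LIMITS OF STRONG STATIONARITY FOR ELLIPTIC MPECS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of $H_0^1$-functions whose partial derivatives are bounded in modulus by a function $\psi$ has been treated as polyhedric in the derivation of optimality conditions for elliptic MPECs. It is shown here that this set is curved. The setting is the Laplacian on a smooth bounded convex domain of dimension $l\ge2$, with $\psi$ smooth and positive. In the first part, a lower bound for the curvature is proved for every nonconstant $\psi$ on a nonempty open set of controls in $L^q$, $l<q<\infty$. At each of these controls polyhedricity and the conical derivative formula fail, and the polyhedric form of strong stationarity fails for a suitable convex objective. In the second part, the active set is assumed to be a regular, strictly complementary bundle of broken segments. The second-order Mosco epiderivative is then a tangential Dirichlet integral over the hypersurface on which the active constraint changes. It attains the lower bound and yields corrected stationarity conditions.

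**Key words.** elliptic MPEC, gradient constraints, polyhedricity, epiderivative, strong stationarity, optimal transport

**AMS subject classifications.** 49J40, 49J53, 49K20, 49K40

## 1. Introduction.

Variational inequalities with a bound on the gradient of the state arise in elastoplastic torsion, sandpile growth, and mass transfer [8, 13]. Their optimal control leads to mathematical programs with equilibrium constraints (MPECs) of the form

$$\min J(u,y)\quad\text{over }(u,y)\in L^2(\Omega)\times H_0^1(\Omega)\quad\text{s.t.}\quad u\in-\Delta y+N_M(y). \tag{1}$$

The available optimality conditions depend on the curvature of the convex set $M$. If $M$ is polyhedric, the solution map has a conical derivative determined by the critical cone alone [9, 11, 15]. This leads to strong stationarity conditions of the kind found in [12] for the obstacle problem. For general $M$, directional differentiability is governed by the second-order epiderivative of the indicator function [6, 7].

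Hintermüller and Surowiec [10] apply the polyhedric theory to

$$M=\{y\in H_0^1(\Omega):\ |\partial_iy|\le\psi\ \text{a.e.},\ i=1,\dots,l\}. \tag{2}$$

Their Proposition 5.5 asserts that $M$ is polyhedric, and their Proposition 5.7 deduces a stationarity system without a curvature term. The argument treats the projection onto a box within the space of gradients as a pointwise operation. However, a truncated gradient need not be a gradient. This gap leaves open whether the conclusions are true, at least for smooth or generic data. We know of no published answer.

The closest earlier results concern bounds on functions. Christof and Wachsmuth [5] show that order intervals in spaces such as $H^{-1}(\Omega)$ are not polyhedric. Curvature carried by a hypersurface appears in bang-bang control [4] and in variational inequalities of the second kind [3].

For (2), curvature comes from a compatibility condition. The slacks $g_i=\psi-\partial_iy$ satisfy

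$$\partial_2g_1-\partial_1g_2=\kappa,\qquad \kappa:=\partial_2\psi-\partial_1\psi . \tag{3}$$

Where $\kappa\ne0$, they can vanish together only on a null set, so the multiplier field must change direction abruptly. A perturbation of size $t$ moves the place where this happens, at a cost of order $t^2$.

We make this precise in two ways, for smooth convex $\Omega$ and smooth positive nonconstant $\psi$. (i) On a nonempty open set of controls, with no assumption on the regularity of the free boundaries, we bound the curvature from below and compute it along a family of critical directions. This disproves both propositions of [10] and shows that neither smoothness nor genericity of the control restores them. (ii) For regular active sets, we compute the full second-order epiderivative and the term missing from the adjoint equation. We do not determine whether the solution map is differentiable in every direction when the active set is irregular.

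Section 2 fixes the notation and the class of controls. Section 3 contains the lower bound, and section 4 derives exact values of the curvature from conservation laws. The consequences for (1) are drawn in section 5, which also treats constant $\psi$. Section 6 concerns regular active sets and ends with an explicit example. A regularity argument is placed in the appendix.

## 2. Notation and basic concepts.

**Assumptions and notation.** Throughout, $\Omega\subset\mathbb R^l$, $l\ge2$, is a bounded convex domain with $C^\infty$ boundary, and $q\in(l,\infty)$. The bound $\psi\in C^\infty(\bar\Omega)$ is positive. We extend it to a smooth positive function on $\mathbb R^l$ that is constant outside a ball. We write $x=(x_1,x_2,x'')$, where $x''$ is absent if $l=2$.

Let $Y=H_0^1(\Omega)$, $\|d\|=\|\nabla d\|_{L^2}$, and $A=-\Delta$. For $u\in Y^*$, the solution $y=S(u)$ of $u\in Ay+N_M(y)$ is the projection of $A^{-1}u$ onto $M$. Thus $S:Y^*\to Y$ is nonexpansive. We always put $v=u-Ay$.

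**Variational analytic concepts.** The radial, tangent, and critical cones are
$$R_M(y)=\mathbb R_+(M-y),\qquad T_M(y)=\operatorname{cl}R_M(y),\qquad \mathcal K=T_M(y)\cap\{v\}^\perp .$$
The set $M$ is *polyhedric at* $(y,v)$ if $R_M(y)\cap\{v\}^\perp$ is dense in $\mathcal K$. For polyhedric sets, the directional derivative $d=S'(u;h)$ solves

$$d\in\mathcal K,\qquad h-Ad\in\mathcal K^-,\qquad\langle h-Ad,d\rangle=0, \tag{4}$$

where $\mathcal K^-$ is the polar cone. Moreover, local solutions of (1) satisfy

$$0=\nabla_uJ+p^*,\qquad0=\nabla_yJ+r^*-Ap^*,\qquad p^*\in\mathcal K,\quad r^*\in\mathcal K^-; \tag{5}$$

see [10, Corollary 4.3, Theorem 4.6].

The second-order difference quotients of the indicator function $I_M$ at $(y,v)$ are
$$Q_t(d)=-\tfrac2t\langle v,d\rangle\ \text{ if }y+td\in M,\qquad Q_t(d)=\infty\ \text{ otherwise}.$$
They are nonnegative. If $t_n\to0^+$, $d_n\rightharpoonup d$, and $Q_{t_n}(d_n)$ is bounded, then $d\in\mathcal K$.

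We write $I''(d)=\mu$ if, for every $t_n\to0^+$, all sequences $d_n\rightharpoonup d$ satisfy $\liminf Q_{t_n}(d_n)\ge\mu$, and some sequence $d_n\to d$ satisfies $Q_{t_n}(d_n)\to\mu$. If $I''(d)$ exists for all $d$, then $I''$ is the *second-order Mosco epiderivative* of $I_M$.

Let $d_t(h)=(S(u+th)-y)/t$. The function $f\mapsto\max_{z\in M}(\langle f,z\rangle-\frac12\|z\|^2)$ has derivative $S$. Integrating from $u$ to $u+th$ and substituting $z=y+td$ gives

$$\min_{d\in Y}\big\{\|d\|^2-2\langle h,d\rangle+Q_t(d)\big\}=-\frac2{t^2}\int_0^ts\,\langle h,d_s(h)\rangle\,ds. \tag{6}$$

The minimum is attained at $d_t(h)$.

**Switching controls.** Except in Proposition 5.3, $\psi$ is nonconstant. After permuting and reflecting the coordinates, we may fix an open axis-parallel cube $B$ with $\bar B\subset\Omega$ and $\kappa\ge\kappa_0>0$ on $\bar B$.

DEFINITION 2.1 (switching controls). *The set $\mathcal O$ consists of all $u\in L^q(\Omega)$ with the following properties.*

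1. *$y=S(u)$ belongs to $W^{2,q}(\Omega)\subset C^1(\bar\Omega)$.*
2. *The compact sets $\mathcal A_i=\{x\in\bar\Omega:\partial_iy=\psi\}$, $i=1,2$, lie in $B$. The other $2l-2$ inequalities in (2) are strict on $\bar\Omega$.*
3. *$\int_{\mathcal A_2}v\,dx>0$.*

For $u\in\mathcal O$ we put $\mathcal A=\mathcal A_1\cup\mathcal A_2$ and $\Sigma=\mathcal A_1\cap\mathcal A_2$. Then $v\in L^q(\Omega)$ vanishes outside $\mathcal A$. Since $\nabla g_i=0$ a.e. on $\mathcal A_i$, (3) shows that $\Sigma$ is a null set. We denote by $\chi\in C_c^\infty(B;[0,1])$ a function equal to one near $\mathcal A$.

PROPOSITION 2.2 (stability). *The set $\mathcal O$ is nonempty and open in $L^q(\Omega)$. On $\mathcal O$, the map $S$ is locally bounded into $W^{2,q}(\Omega)$ and continuous into $C^1(\bar\Omega)$.*

Nonemptiness is shown in Example 6.5 and the rest in the appendix. By density, $\mathcal O$ contains polynomials as well as elements of $C_c^\infty(\Omega)$.

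## 3. A lower bound for the curvature.

We use the classical relation between gradient constraints and mass transfer [8]. For $a,b\in B$ with $a_1\le b_1$, $a_2\le b_2$, and $a''=b''$, let
$$L(a,b)=\int_{a_1}^{b_1}\psi(\tau,a_2,a'')\,d\tau+\int_{a_2}^{b_2}\psi(b_1,\tau,a'')\,d\tau .$$
This is the cost of moving from $a$ to $b$ first in direction $e_1$ and then in direction $e_2$. Every $z\in M$ satisfies $z(b)-z(a)\le L(a,b)$. Moreover,

$$\partial_{b_1}L=\psi(b)-\int_{a_2}^{b_2}\kappa(b_1,\tau,a'')\,d\tau\le\psi(b),\qquad\partial_{b_2}L=\psi(b). \tag{7}$$

LEMMA 3.1 (transport around a corner). *Let $u\in\mathcal O$. There is a finite measure $\pi\ge0$, with second marginal at most $v^+dx$, concentrated on pairs $(a,b)\in\mathcal A_1\times\mathcal A_2$ such that*
$$a_1<b_1,\quad a_2<b_2,\quad a''=b'',\quad y(b)-y(a)=L(a,b).$$
*For all $z\in M$ and all bounded Borel functions $G$ on $\mathbb R^{l-1}$, it satisfies*

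$$\langle v,y-z\rangle\ge\int\big(L(a,b)-z(b)+z(a)\big)\,d\pi, \tag{8}$$

$$\int G(b_1,b'')\,d\pi=\int_{\mathcal A_2}G(x_1,x'')\,v\,dx. \tag{9}$$

*In particular, $\pi\neq0$.*

*Proof.* Let $\delta$ be the geodesic distance on $\bar\Omega$ for the length $\int\psi(\Gamma)\sum_i|\dot\Gamma_i|$. Its 1-Lipschitz functions are the Lipschitz functions $z$ with $|\partial_iz|\le\psi$ a.e. for all $i$. For any such $z$, we have $y+\varepsilon\chi(z-y)\in M$ for small $\varepsilon>0$. Hence $\int v(z-y)\le0$. Taking $z=y\pm1$ gives $\int v=0$.

By the Kantorovich–Rubinstein theorem [14, Theorem 1.14], the minimal $\delta$-cost of transporting $v^-dx$ to $v^+dx$ is the supremum of $\int vz$ over these $z$, which is $\int vy$. An optimal plan $\bar\pi$ therefore satisfies $y(b)-y(a)=\delta(a,b)$ almost everywhere. Consequently
$$\langle v,y-z\rangle=\int\big(\delta(a,b)-z(b)+z(a)\big)\,d\bar\pi,\qquad z\in M,$$
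and the integrand is nonnegative.

Fix such a pair $a,b\in\mathcal A$ and a geodesic $\Gamma$ from $a$ to $b$. Then $\nabla y\cdot\dot\Gamma=\psi\sum_i|\dot\Gamma_i|$ a.e. By Definition 2.1, this forces $\dot\Gamma_1,\dot\Gamma_2\ge0$ and $\dot\Gamma''=0$, so $\Gamma$ stays in $B$. Integrating (7) along $\Gamma$ gives $L(a,b)\le\delta(a,b)$, and equality follows. Hence the leg of the broken segment in direction $e_i$, if nontrivial, lies in $\mathcal A_i$.

Let $\pi$ be the restriction of $\bar\pi$ to the pairs with two nontrivial legs. Then (8) holds. For (9), put $F=G\,1_{\mathcal A_2}$, so that the right-hand side is $\int(F(b)-F(a))\,d\bar\pi$. Almost every pair has $a,b\notin\Sigma$. The integrand then vanishes if one leg is trivial and equals $G(b_1,b'')$ otherwise. ∎

Since the second marginal of $\pi$ has a density in $L^2(\Omega)$, the function
$$k(a,b)=\partial_{b_1}^2L(a,b)-\partial_1^2y(b)$$
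belongs to $L^1(\pi)$. For the same reason, $d\mapsto\partial_1d(b)$ is continuous from $Y$ to $L^1(\pi)$. The following bound has the familiar form of a second variation of the Kantorovich dual functional.

THEOREM 3.2 (the lower bound). *Let $u\in\mathcal O$. Then $k\ge0$ $\pi$-a.e., and for all $t_n\to0^+$ and $d_n\rightharpoonup d$ in $Y$,*

$$\liminf_nQ_{t_n}(d_n)\ \ge\ \int\frac{|\partial_1d(b)|^2}{k(a,b)}\,d\pi. \tag{10}$$

*Here $0/0=0$ and $c/0=\infty$ for $c>0$.*

*Proof.* Put $E_s(a,b)=L(a,b+se_1)-y(b+se_1)+y(a)$. On the set $\{b_1-a_1\ge\varepsilon\}$, we have $E_s\ge0=E_0$ for small $|s|$. Thus $\partial_sE_s=0$ at $s=0$. Taylor's formula, applied to $y\in H^2$ in the $L^2$ sense, gives $2E_s/s^2\to k$ in $L^1(\pi)$ on this set. Hence $k\ge0$.

Let $\theta(a,b)$ be a simple Borel function that vanishes where $b_1-a_1<\varepsilon$. We may assume that $z=y+t_nd_n\in M$. With $b'=b+t_n\theta e_1$, the inequality $z(b')-z(a)\le L(a,b')$ becomes
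$$L(a,b)-z(b)+z(a)\ge t_n\big(d_n(b')-d_n(b)\big)-E_{t_n\theta}(a,b).$$
By (8),
$$Q_{t_n}(d_n)\ge\int\Big(2\,\frac{d_n(b+t_n\theta e_1)-d_n(b)}{t_n}-\frac{2E_{t_n\theta}}{t_n^2}\Big)\,d\pi .$$
On each level set of $\theta$, the second marginal of $\pi$ has a density in $L^2$, and the difference quotients of $d_n$ converge weakly in $L^2$ to $\theta\,\partial_1d$. Therefore
$$\liminf_nQ_{t_n}(d_n)\ge\int\big(2\theta\,\partial_1d(b)-\theta^2k\big)\,d\pi .$$
Taking the supremum over $\theta$ and $\varepsilon$ gives (10). ∎

## 4. First integrals and exact values of the curvature.

To use (10), we need critical directions for which its right-hand side is positive. Since we know little about the shape of $\mathcal A$, we construct them as functions of $x$ and $\nabla y$. On $\mathbb R^l\times\mathbb R^l$, consider the vector fields
$$H_i=\partial_{x_i}+\nabla\psi(x)\cdot\nabla_\xi,\qquad i=1,2.$$
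The field $H_i$ is the Hamiltonian vector field of the $i$th constraint, and it is tangent to $\{\xi_i=\psi(x)\}$.

DEFINITION 4.1 (first integrals). *Let $u\in\mathcal O$. A smooth function $\Phi(x,\xi)$, vanishing for $x$ outside a compact subset of $\Omega$, is a first integral if there is a neighborhood $U$ of $\mathcal A$ such that*
$$H_i\Phi(x,\xi)=0\quad\text{whenever }x\in U,\ \xi_i=\psi(x),\ i\in\{1,2\}.$$
*We associate with it the elements $p\in Y$ and $r\in Y^*$ given by*

$$p=\Phi(\cdot,\nabla y),\qquad\langle r,d\rangle=-\int_\Omega v\,\nabla_\xi\Phi(x,\nabla y)\cdot\nabla d\,dx. \tag{11}$$

Every $\varphi\in C_c^\infty(\Omega\setminus\mathcal A)$ is a first integral. For a further family, extend $\kappa|_{\bar B}$ to a smooth function $\hat\kappa$ bounded between positive constants, and define $c(x,\xi)$ by

$$\int_{x_1}^{c}\hat\kappa(\tau,x_2,x'')\,d\tau=\psi(x)-\xi_2 . \tag{12}$$

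Applying $H_1$ gives $\hat\kappa(c,x_2,x'')H_1c-\kappa=-\kappa$ for $x\in B$, so $H_1c=0$ there. On $\{\xi_2=\psi\}$ we have $c=x_1$, so $H_2c=0$ on this set. Hence

$$\Phi(x,\xi)=\chi(x)\,\phi\big(c(x,\xi),x''\big),\qquad\phi\in C^\infty(\mathbb R^{l-1}), \tag{13}$$

is a first integral.

LEMMA 4.2 (a conservation law). *For every first integral, $\pm p\in\mathcal K$. In particular, $\int vp\,dx=0$.*

*Proof.* Since $-\Phi$ is also a first integral, it suffices to show that $p\in T_M(y)$. We may assume that $U$ is open and $\chi=1$ on $U$. Extend $y$ by zero. Let $\eta$ be the multiple of $\exp(-\sqrt{1+|x|^2})$ with integral one, so that $|\nabla\eta|\le\eta$, and let $\eta_\varepsilon=\varepsilon^{-l}\eta(\cdot/\varepsilon)$. Let $C_1>0$ bound $|\nabla_\xi\Phi|$ for $|\xi|_\infty\le\sup\psi$. Put
$$\varepsilon=2C_1t,\qquad y_\varepsilon=y*\eta_\varepsilon,\qquad z_t=y+\chi(y_\varepsilon-y)+t\,\Phi(\cdot,\nabla y_\varepsilon).$$
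The kernel is even and decays exponentially, and $y\in H^2(\Omega)\cap C^1(\bar\Omega)$. Therefore, on compact subsets of $\Omega$, we have $\|y_\varepsilon-y\|_{H^1}=o(\varepsilon)$, $y_\varepsilon\to y$ in $H^2\cap C^1$, and $\varepsilon D^2y_\varepsilon\to0$ uniformly. It follows that $(z_t-y)/t\to p$ in $Y$ and $z_t\to y$ in $C^1(\bar\Omega)$.

For small $t$, only the constraints $\partial_iz_t\le\psi$, $i=1,2$, can be violated, and only in $U$. There we write $\psi-\partial_iy_\varepsilon=G+e$, where
$$G=g_i*\eta_\varepsilon\ge0,\qquad|\nabla G|\le G/\varepsilon,\qquad\|e\|_{C^1}=\|\psi-\psi*\eta_\varepsilon\|_{C^1}\le C\varepsilon^2 .$$
The chain rule and the bound $|H_i\Phi|\le C|\psi-\xi_i|$ give
$$\psi-\partial_iz_t=G+e-tH_i\Phi+t\nabla_\xi\Phi\cdot\nabla(G+e)\ge\big(\tfrac12-Ct\big)G-Ct^2\ge-Ct^2 .$$
Thus $(1-C't^2)z_t\in M$ for a suitable constant $C'$, and $p\in T_M(y)$. ∎

The same conservation law holds at all nearby controls, so it can be differentiated.

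PROPOSITION 4.3 (the linearized conservation law). *For every first integral and every $h\in Y^*$,*

$$\lim_{t\to0^+}\langle Ap+r,\,d_t(h)\rangle=\langle h,p\rangle. \tag{14}$$

*Proof.* Since $S$ is nonexpansive, we may assume that $h\in L^q(\Omega)$. Put
$$w=td_t(h),\qquad v_t=v+th+\Delta w,\qquad p_t=\Phi(\cdot,\nabla y+\nabla w).$$
By Proposition 2.2, $\Phi$ is a first integral for $u+th\in\mathcal O$ when $t$ is small. Hence $\int v_tp_t=0=\int vp$.

We have $p_t-p=X_t\cdot\nabla w$ with $X_t=\int_0^1\nabla_\xi\Phi(\cdot,\nabla y+s\nabla w)\,ds$. These fields have compact support, are bounded in $H^1$, and converge uniformly to $\nabla_\xi\Phi(\cdot,\nabla y)$. Dividing $\int(v_tp_t-vp)=0$ by $t$ gives
$$0=\langle h-Ad_t,p\rangle+\int vX_t\cdot\nabla d_t+\int hX_t\cdot\nabla w+\frac1t\int\Delta w\,X_t\cdot\nabla w .$$
The second term is $-\langle r,d_t\rangle+o(1)$, and the third is $O(t)$. For the last, Rellich's identity yields
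$$\Big|\int\Delta w\,X_t\cdot\nabla w\Big|=\Big|\int\tfrac12|\nabla w|^2\operatorname{div}X_t-\nabla w\cdot DX_t\nabla w\Big|\le C\|DX_t\|_{L^2}\|\nabla w\|_{L^\infty}\|w\| .$$
This is $o(t)$, because $\|w\|=O(t)$ and $\|\nabla w\|_{L^\infty}\to0$. ∎

THEOREM 4.4 (the curvature along first integrals). *Let $u\in\mathcal O$, and let $p,r$ belong to a first integral. Then*
$$I''(p)=\langle r,p\rangle\qquad\text{and}\qquad d_t(Ap+r)\to p\ \text{ in }Y .$$
*Moreover, for all $t_n\to0^+$ and $d_n\rightharpoonup d$,*

$$\liminf_nQ_{t_n}(d_n)\ge2\langle r,d\rangle-\langle r,p\rangle. \tag{15}$$

*Proof.* For $\beta>0$, the control $Ay+\beta v$ lies in $\mathcal O$ and has the same state $y$. For this control, $Q_t$ and $r$ become $\beta Q_t$ and $\beta r$. We apply (6) and (14) to it with $h=Ap+\beta r$. The right-hand side of (6) tends to $-\|p\|^2-\beta\langle r,p\rangle$. Hence
$$\mu_t(\beta):=\min_d\big\{\beta^{-1}\|d-p\|^2+Q_t(d)-2\langle r,d\rangle\big\}\ \longrightarrow\ -\langle r,p\rangle .$$
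Inserting $d_n$, passing to the limit in $n$, and letting $\beta\to\infty$ proves (15).

The minimizer for $\beta=1$ is $d_t=d_t(Ap+r)$. Using it as a competitor for $\beta=2$ gives
$$\tfrac12\|d_t-p\|^2\le\mu_t(1)-\mu_t(2)\to0 .$$
The convergence of $\mu_t(1)$ now implies $Q_t(d_t)\to\langle r,p\rangle$. Together with (15), this identifies $I''(p)$. ∎

## 5. Consequences for polyhedricity and strong stationarity.

We can now prove the first main result.

THEOREM 5.1 (failure on an open set of controls). *Let $\psi$ be nonconstant. For every $\bar u$ in the nonempty open set $\mathcal O\subset L^q(\Omega)$, with state $\bar y$ and normal $\bar v$, the following hold.*

1. *$M$ is not polyhedric at $(\bar y,\bar v)$.*
2. *For some $h\in Y^*$, the derivative $S'(\bar u;h)$ exists and does not solve (4).*
3. *For some convex, coercive, continuously differentiable $J:L^2(\Omega)\times Y\to\mathbb R$, the pair $(\bar u,\bar y)$ is the unique global solution of (1) and does not satisfy (5).*

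*Proof.* Take $\Phi=\chi c$. Then $p=x_1$ on $\mathcal A_2$, so $\partial_1p(b)=1$ $\pi$-a.e. Theorems 3.2 and 4.4 give

$$0<\int\frac{d\pi}{k}\le\langle r,p\rangle<\infty. \tag{16}$$

If $d\in R_M(\bar y)\cap\{\bar v\}^\perp$, then $Q_t(d)=0$ for small $t$. By (10), $\partial_1d(b)=0$ $\pi$-a.e. This condition is closed in $Y$ and is violated by $p\in\mathcal K$, which proves assertion 1.

For $h=Ap+r$, we have $S'(\bar u;h)=p$ and $\langle h-Ap,p\rangle=\langle r,p\rangle>0$. This proves assertion 2.

For assertion 3, let
$$R(u)=\langle u-\bar u,p\rangle-\langle Ap+r,S(u)-\bar y\rangle .$$
The maps $h\mapsto d_t(h)$ are nonexpansive, so the convergence in (14) is uniform on compact subsets of $Y^*$. In particular, it is uniform on the unit ball of $L^2(\Omega)$. Hence $|R(u)|\le\rho\,\varepsilon(\rho)$, where $\rho=\|u-\bar u\|_{L^2}$ and $\varepsilon$ is a continuous nondecreasing function with $\varepsilon(0)=0$. Define
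$$J(u,y)=\langle u-\bar u,p\rangle-\langle Ap+r,y-\bar y\rangle+\int_0^{2\rho}\varepsilon(s)\,ds+\rho^2+\|y-\bar y\|^2 .$$
This function has the stated properties, and $J(u,S(u))\ge\rho^2$ while $J(\bar u,\bar y)=0$. The two equations in (5) force $p^*=-p$ and $r^*=r$. But $r\notin\mathcal K^-$ by (16). ∎

The explicit system of [10, Proposition 5.7] fails as well, even if its multipliers $\lambda,\mu$ may be arbitrary $L^2$ vector fields. Indeed, every $d\in\mathcal K$ would satisfy $\partial_id\le0$ a.e. on $\mathcal A_i$, with equality where $\lambda_i>0$. The sign conditions of that system would then give $r^*=-\operatorname{div}\mu\in\mathcal K^-$.

If $\psi$ is independent of $x_1$, for instance if it is affine in $x_2$, the objective can be chosen of tracking type.

PROPOSITION 5.2 (tracking objectives). *Let $\partial_1\psi=0$ in $\Omega$, $\alpha>0$, and $\bar u\in\mathcal O\cap H^1(\Omega)$. There are $y_d\in L^2(\Omega)$ and $u_d\in H^1(\Omega)$ such that, for*
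$$J(u,y)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u-u_d\|_{L^2}^2,$$
*the pair $(\bar u,\bar y)$ is the unique global solution of (1) and does not satisfy (5).*

*Proof.* Here $\Phi=\chi\xi_1$ is a first integral, with $p=\chi\partial_1\bar y$. Since $L$ is affine in $b_1$, we have $\partial_1p(b)=-k$. By (16), $k>0$ $\pi$-a.e. Theorems 3.2 and 4.4 therefore give $\langle r,p\rangle\ge\int k\,d\pi>0$.

Consider the bounded quadratic form on $L^2(\Omega)\times Y$ defined by
$$\mathcal B(u,y)=\int_\Omega\Big(u\chi\,\partial_1y-\partial_1y\,\nabla\chi\cdot\nabla y+\tfrac12\partial_1\chi\,|\nabla y|^2\Big)dx .$$
For $y\in H^2$ it equals $\int(u+\Delta y)\chi\,\partial_1y$. Thus it vanishes at $(\bar u,\bar y)$, and its derivative there is $(p,-Ap-r)$. Since $\bar u$ and $\nabla\bar y$ belong to $H^1$, the displayed formula shows that $Ap+r\in L^2(\Omega)$.

Let $u\in L^2(\Omega)$ be arbitrary, $y=S(u)$, $\rho=\|u-\bar u\|_{L^2}$, and $\delta_sy=y(\cdot+se_1)-y$. All constraints are uniformly strict for $\bar y$ on $\operatorname{supp}\nabla\chi$. Hence there is a constant $C$, independent of $u$, such that
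$$(1-C|s|)(y+\chi\delta_sy)+C|s|\,\bar y\in M\quad\text{for small }|s| .$$
Testing $v\in N_M(y)$ with this element gives
$$(1-C|s|)\langle v,\chi\delta_sy\rangle\le C|s|\langle v,y-\bar y\rangle\le C|s|\langle u-\bar u,y-\bar y\rangle\le C'|s|\rho^2 .$$
On the other hand, $\nabla y\cdot\delta_s\nabla y\le\frac12\delta_s|\nabla y|^2$ implies $\langle v,\chi\delta_sy\rangle\ge s\mathcal B(u,y)+o(|s|)$. Both signs of $s$ are allowed, so $|\mathcal B(u,y)|\le C'\rho^2$. Expanding $\mathcal B$ at $(\bar u,\bar y)$ yields $|R(u)|\le C''\rho^2$, with $R$ defined as in the preceding proof.

Now take $u_d=\bar u-\varepsilon p/\alpha$ and $y_d=\bar y+\varepsilon(Ap+r)$, where $0<\varepsilon<\alpha/(2C'')$. For $u\ne\bar u$,
$$J(u,S(u))-J(\bar u,\bar y)\ge\varepsilon R(u)+\tfrac\alpha2\rho^2>0 .$$
The equations in (5) force $r^*=\varepsilon r\notin\mathcal K^-$. ∎

For constant $\psi$ we have $\kappa=0$, and the preceding arguments do not apply. Polyhedricity still fails, although we show this only for a singular normal. The proof adapts the use of null sets of positive capacity in [5].

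PROPOSITION 5.3 (constant bounds). *If $\psi$ is constant, then $M$ is not polyhedric at some $y\in M$, $v\in N_M(y)$.*

*Proof.* Assume $\psi=1$ and $0\in\Omega$, and write $x=(x_1,x')$. Choose $\eta\in C_c^\infty(\mathbb R)$ with $|\eta'|\le1$, $\eta'=1$ on $[-1,2]$, and $\eta'=-1$ on $[5,8]$. Let $\zeta(x')$ be a cutoff function with small support that equals one near $0$. For small $a>0$, the function $y=a\eta(x_1/a)\zeta(x')$ lies in $M$. Fix a smooth $\varphi(x')\ge0$ with $\varphi(0)>0$, supported in the interior of $\{\zeta=1,\ |x_2|\le a/2\}$.

Let $Z\subset[0,a]$ be the ternary Cantor set and $F$ its distribution function. Put $f=F(\cdot-6a)-F$ and
$$d(x)=\varphi(x')\,(f*\varrho_{|x_2|})(x_1),$$
where $\varrho_\varepsilon$ is a standard mollifier. Since $f$ is Hölder continuous with exponent $\vartheta=\log2/\log3>1/2$, we have $|\nabla d|\le C|x_2|^{\vartheta-1}$, and so $d\in Y$. For small mollifications $\tilde d$ of $d$, the derivative $\partial_1\tilde d$ is supported where $\partial_1y=\pm1$ and has the opposite sign. Also $\nabla_{x'}y=0$ on $\operatorname{supp}\tilde d$. Thus $\tilde d\in R_M(y)$ and $d\in T_M(y)$.

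Let $\lambda=\operatorname{dist}(\cdot,Z)1_{[0,a]}$, and define $v\in Y^*$ by $\langle v,z\rangle=-\int_{\{x_2=0\}}\lambda'\varphi z$. For $z\in M$,
$$\langle v,z-y\rangle=\int_{\{x_2=0\}}\lambda\varphi\,(\partial_1z-1)\le0 .$$
As $z$ is Lipschitz and $Z$ is null, equality requires the trace of $z-y$ on $\{0<x_1<a,\ x_2=0,\ \varphi>0\}$ to be independent of $x_1$. This condition is closed in $Y$, and $d$ violates it. Yet $\langle v,d\rangle=0$, because $f$ is constant on each gap of $Z$. ∎

## 6. Optimality conditions in the presence of a regular switching surface.

When the active set has a simple shape, first integrals determine the curvature completely. Let $\gamma$ be a smooth Lipschitz function of $s=(s_1,s'')\in\mathbb R^{l-1}$ with $\sup\partial_1\gamma<0$. Put
$$\sigma(s)=(s_1,\gamma(s),s''),\qquad\Theta(s,\tau)=\begin{cases}\sigma(s)+\tau e_1,&\tau\le0,\\ \sigma(s)+\tau e_2,&\tau\ge0.\end{cases}$$
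Then $\Theta$ is a bi-Lipschitz homeomorphism of $\mathbb R^l$, and we use $(s,\tau)$ as coordinates.

DEFINITION 6.1 (regular controls). *A control $u\in\mathcal O$ is regular if the following hold.*

1. *For some $\gamma$ as above, a bounded convex open set $P\subset\mathbb R^{l-1}$, and positive Lipschitz functions $\ell_1,\ell_2$ on $\bar P$,*
$$\mathcal A_1=\{s\in\bar P,\ -\ell_1(s)\le\tau\le0\},\qquad\mathcal A_2=\{s\in\bar P,\ 0\le\tau\le\ell_2(s)\}.$$
2. *$v\in L^\infty(\Omega)$ and $v=-\partial_1\lambda_1-\partial_2\lambda_2$, where $\lambda_i\in L^2(\Omega)$ is positive a.e. on $\mathcal A_i$ and zero elsewhere.*

For a regular control, $\Sigma=\sigma(\bar P)$. The flux through $\Sigma$ is
$$m(s)=\int_0^{\ell_2(s)}v(\Theta(s,\tau))\,d\tau .$$
It is bounded, and it is nonnegative by (9). Let
$$V=\{d\in Y:\ \partial_id=0\text{ a.e. on }\mathcal A_i,\ i=1,2\}.$$
Each $d\in V$ agrees on $\mathcal A$ with a function $\hat d(s)$, namely its trace on $\Sigma$, and $\|\hat d\|_{H^1(P)}\le C\|d\|$. We may therefore define a bounded, symmetric, nonnegative form on $V$ by

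$$Q(d,e)=\int_P\frac{m(s)}{\kappa(\sigma(s))\,|\partial_1\gamma(s)|}\ \partial_1\hat d(s)\,\partial_1\hat e(s)\,ds. \tag{17}$$

THEOREM 6.2 (the second-order Mosco epiderivative). *Let $u$ be regular. Then $\mathcal K=V$, and $I_M$ is twice Mosco epidifferentiable at $(y,v)$, with*
$$I''(d)=Q(d,d)\ \text{ for }d\in V,\qquad I''(d)=\infty\ \text{ otherwise}.$$
*The map $S:Y^*\to Y$ is Hadamard differentiable at $u$, and $d=S'(u)h$ is the unique solution of*

$$d\in V,\qquad\langle Ad,e\rangle+Q(d,e)=\langle h,e\rangle\quad\forall e\in V. \tag{18}$$

*Proof.* A tangent direction satisfies $\partial_id\le0$ a.e. on $\mathcal A_i$. If also $0=\langle v,d\rangle=\sum_i\int\lambda_i\partial_id$, then $d\in V$. Thus $\mathcal K\subset V$.

On $\mathcal A_1$, (3) gives $\partial_1g_2=-\kappa$, and $g_2$ vanishes on $\Sigma$. By (12), $c(x,\nabla y)=s_1$ on $\mathcal A_1$. The same holds on $\mathcal A_2$, where $g_2=0$. So the direction $p$ generated by (13) lies in $V$, with $\hat p=\phi$.

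Let $V_0$ consist of the sums of these directions and elements of $C_c^\infty(\Omega\setminus\mathcal A)$. We claim that $V_0$ is dense in $V$. A bi-Lipschitz homeomorphism of $\mathbb R^l$ maps the convex body $\bar P\times[-1,1]$ onto $\mathcal A$. Hence there is a bounded extension operator $\mathcal E:H^1(\operatorname{int}\mathcal A)\to Y$, and $C_c^\infty(\Omega\setminus\mathcal A)$ is dense among the elements of $Y$ that vanish on $\mathcal A$.

Given $d\in V$, choose smooth $\phi_j\to\hat d$ in $H^1(P)$, with associated directions $p_j$. Then $\mathcal E(d-p_j)\to0$, and $d-p_j-\mathcal E(d-p_j)$ vanishes on $\mathcal A$. This proves the claim. Lemma 4.2 now gives $V\subset\mathcal K$.

Next we compute $r$. The identity $\int vp=0$ reads

$$\int_{\mathcal A_1}v\,\phi(s)\,dx=-\int_Pm\phi\,ds, \tag{19}$$

and it extends by continuity to $\phi\in L^1(P)$. For (13), the vector $\nabla_\xi\Phi(x,\nabla y)$ is parallel to $e_2$. On $\mathcal A_1$ it equals $-\partial_1\phi(s)\,e_2/\kappa(\sigma(s))$. For $d\in V$, we have $\partial_2d=0$ on $\mathcal A_2$ and $\partial_2d=\partial_1\hat d/\partial_1\gamma$ on $\mathcal A_1$. Hence (11) and (19) give
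$$\langle r,d\rangle=Q(p,d)\qquad\text{for all }p\in V_0,\ d\in V .$$

If $d_n\rightharpoonup d\in V$, then (15) and the density of $V_0$ yield
$$\liminf_nQ_{t_n}(d_n)\ge\sup_{p\in V_0}\big(2Q(p,d)-Q(p,p)\big)=Q(d,d).$$
If $d\notin V=\mathcal K$, the lower limit is infinite. Theorem 4.4 provides recovery sequences for the elements of $V_0$, and a diagonal argument provides them on all of $V$. This proves the formula for $I''$.

Mosco convergence of proper closed convex functions on a Hilbert space implies strong pointwise convergence of their proximal maps [1, Theorem 3.26]. Thus the minimizers $d_t(h)$ in (6) converge strongly to the solution of (18). This solution is linear in $h$, and $S$ is Lipschitz, so $S$ is Hadamard differentiable at $u$. ∎

*Remark* 6.3 (the lower bound is attained). On $\mathcal A_2$, (3) gives $g_1(x)=\int_{\gamma(x_1,x'')}^{x_2}\kappa(x_1,\tau,x'')\,d\tau$. Combining this with (7), we obtain
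$$\partial_{b_1}L(a,b)-\partial_1y(b)=\int_{\gamma(b_1,b'')}^{a_2}\kappa(b_1,\tau,b'')\,d\tau .$$
For $\pi$-almost every pair, the corner $(b_1,a_2,b'')$ lies on $\Sigma$. Differentiating in $b_1$ therefore gives $k=\kappa(\sigma)|\partial_1\gamma|$ at $s=(b_1,b'')$. By (9), the right-hand side of (10) equals $Q(d,d)$ for all $d\in V$. So Theorem 3.2 is exact in every critical direction at a regular control.

COROLLARY 6.4 (corrected strong stationarity conditions). *Let $J$ be Fréchet differentiable, and let $(\bar u,\bar y)$ be a local solution of (1) with $\bar u$ regular. Then there is $p^*\in V$ such that*
$$0=\nabla_uJ(\bar u,\bar y)+p^*,\qquad\langle Ap^*,e\rangle+Q(p^*,e)=\langle\nabla_yJ(\bar u,\bar y),e\rangle\quad\forall e\in V .$$
*System (5) holds if and only if $Q(p^*,p^*)=0$.*

*Proof.* Put $p^*=S'(\bar u)\nabla_yJ$. Since (18) is symmetric, the derivative of the reduced objective is $\nabla_uJ+p^*$, and it must vanish. The functional $r^*=Ap^*-\nabla_yJ$ equals $-Q(p^*,\cdot)$ on the subspace $\mathcal K=V$. It therefore lies in $\mathcal K^-$ exactly when $Q(p^*,p^*)=0$. ∎

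It remains to show that regular controls exist for every nonconstant $\psi$.

*Example* 6.5 (an explicit switching configuration). Assume $0\in B$ and take $\gamma(s)=-s_1$, so that $\tau=x_1+x_2$. Near the origin, define
$$w(\Theta(s,\tau))=\int_0^\tau\psi(\Theta(s,\tau'))\,d\tau' .$$
This function is smooth on each side of $\{\tau=0\}$, and both one-sided gradients on this hyperplane equal $\psi\,(e_1+e_2)$. By (3), for small $|\tau|$,
$$\partial_1w=\psi,\qquad0\le\partial_2w\le\psi-\kappa_0|\tau|\qquad(\tau\le0).$$
For $\tau\ge0$, the same holds with the indices exchanged. For $j\ge3$, we have $\partial_jw=O(|\tau|)$.

Let $\zeta(s)$ be a smooth function with values in $[0,1]$ and small support, such that $\{\zeta=1\}$ is a closed ball $\bar P$. Since $1-\zeta\ge0$ has bounded second derivatives, $|\nabla\zeta|\le C\sqrt{1-\zeta}$. Let $T\in C_c^\infty(\mathbb R)$ satisfy $T(t)=t$ for $|t|\le1$ and $|T'(t)|<1$ for $|t|>1$. For small $\varepsilon>0$, put
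$$y=\varepsilon\,\zeta(s)\,T(w/\varepsilon),$$
extended by zero. Then $y\in W^{2,\infty}(\Omega)$, and its support is a compact subset of $B$ on which $|\tau|\le C\varepsilon$.

On the part of the support with $\tau\le0$, we have $\partial_1y=\zeta T'\psi$ and, by Young's inequality,
$$|\partial_2y|\le\zeta(\psi-\kappa_0|\tau|)+C|\tau|\sqrt{1-\zeta}\le\tfrac{1+\zeta}2(\psi-\kappa_0|\tau|)+C'\tau^2 .$$
For small $\varepsilon$, this is less than $\psi$ unless $\tau=0$ and $\zeta=1$, in which case $\partial_2y=\psi$. The case $\tau\ge0$ is symmetric, and $\partial_jy=O(\varepsilon)$ for $j\ge3$. Hence $y\in M$, and its active set $\mathcal A=\{s\in\bar P,\ |w|\le\varepsilon\}$ has the form required in Definitions 2.1 and 6.1.

For $\beta>0$, set $\lambda_i=\frac\beta2(\varepsilon^2-y^2)1_{\mathcal A_i}$. The map $\Theta$ preserves volume, so integration by parts in $\tau$ gives
$$v:=-\partial_1\lambda_1-\partial_2\lambda_2=\beta\,\psi\,y\,1_{\mathcal A}\in N_M(y).$$
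Since $\int_{\mathcal A_2}v>0$, the bounded control $u_\beta=-\Delta y+\beta\psi y1_{\mathcal A}$ belongs to $\mathcal O$ and is regular. Its curvature is
$$Q(d,d)=\frac{\beta\varepsilon^2}2\int_P\frac{|\partial_1\hat d|^2}{\kappa(\sigma)}\,ds .$$

The state and the critical cone do not depend on $\beta$. Let $0\ne d\in V$ be orthogonal to the null space of $Q$. Formula (4) predicts $S'(u_\beta)Ad=d$ for every $\beta$, whereas (18) and the spectral theorem give $S'(u_\beta)Ad\to0$ as $\beta\to\infty$. The error of the polyhedric formula can thus be arbitrarily close to the full size of the derivative it predicts.

## Appendix. Proof of Proposition 2.2.

The estimate follows the resolvent method of Brezis and Stampacchia [2]. Choose a smooth $\tilde\psi\ge\psi$ that equals $\psi$ on $\bar B$ and equals its own maximum $\Lambda$ near $\partial\Omega$. Let $\tilde M$ and $\tilde S$ be the corresponding set and solution map. Fix $C_0>0$ with $\Delta\tilde\psi\le C_0\tilde\psi$.

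For $f\in L^q(\Omega)$ and $0<s<1/C_0$, put $z=\tilde S(f)$ and $z_s=(I+sA)^{-1}z\in W^{2,q}(\Omega)$. Let $x_0\in\partial\Omega$ have inner normal $n$, scaled so that $|n|_\infty=1$. By convexity of $\Omega$, integration along a coordinate direction with $|n_i|=1$ gives $|z(x)|\le\Lambda\,n\cdot(x-x_0)$. The maximum principle gives the same bound for $z_s$. Hence $|\partial_iz_s|\le\Lambda$ on $\partial\Omega$ for all $i$. In $\Omega$, we have
$$(1-s\Delta)\partial_iz_s=\partial_iz,\qquad(1-s\Delta)\tilde\psi\ge(1-C_0s)\tilde\psi .$$
A second application of the maximum principle shows that $z':=(1-C_0s)z_s\in\tilde M$.

Let $F(t)=|t|^{q-2}t$. For small $\varepsilon>0$, the gradient of $z+\varepsilon F(z'-z)$ is a pointwise convex combination of $\nabla z$ and $\nabla z'$. So this function lies in $\tilde M$, and
$$\langle f-Az',F(z'-z)\rangle\le\langle f-Az,F(z'-z)\rangle\le0 .$$
With $w=Az_s+C_0z_s$, we have $z'-z=-sw$ and $Az'=(1-C_0s)(w-C_0z_s)$. Hölder's inequality yields
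$$(1-C_0s)\|w\|_{L^q}\le\|f\|_{L^q}+C_0\|z_s\|_{L^q}.$$
Letting $s\to0$ and using elliptic regularity, we obtain $\|\tilde S(f)\|_{W^{2,q}}\le C(\|f\|_{L^q}+1)$.

Now let $u\in\mathcal O$. For each $z\in\tilde M$, we have $y+\varepsilon(z-y)\in M$ for small $\varepsilon>0$, so $y=\tilde S(u)$. If $u_j\to u$ in $L^q(\Omega)$, then $y_j=\tilde S(u_j)$ converges to $y$ weakly in $W^{2,q}(\Omega)$, and hence in $C^1(\bar\Omega)$. For large $j$, it follows that $y_j\in M$, that $y_j=S(u_j)$, and that conditions 1 and 2 of Definition 2.1 hold for $u_j$.

Finally, the active sets $\mathcal A_i^j$ of $y_j$ lie in shrinking neighborhoods of $\mathcal A_i$. Since $\Sigma$ is null, the measures of $\mathcal A_2^j\setminus\mathcal A_2$ and $\mathcal A_2\cap\mathcal A_1^j$ tend to zero. The normals $v_j$ vanish outside $\mathcal A_1^j\cup\mathcal A_2^j$ and converge weakly to $v$ in $L^q(\Omega)$. Therefore
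$$\int_{\mathcal A_2^j}v_j=\int_{\mathcal A_2}v_j+o(1)\to\int_{\mathcal A_2}v>0,$$
and $u_j\in\mathcal O$ for large $j$. ∎
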